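# A Short Derivation of the Fisher Spectrum of a Single-Hidden-Layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature that a learning algorithm encounters is encoded in the Fisher information matrix, and there are few nonlinear networks for which its spectrum is known exactly. One is the wide single-hidden-layer network with Gaussian weights and data, which Pennington and Worah solved by enumerating graphs. In this work, we prove their formula without the moment method. A small modification of the hidden units makes the Fisher explicit, and shows that it is close to a multiple of the Fisher of a linear network plus a constant on each layer. Two singular value decompositions split that matrix into $2\times2$ blocks, and the formula is the average resolvent of a block. The argument gives almost sure convergence and covers every centered, weakly differentiable activation for which the Fisher exists.

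## 1 Introduction

How quickly gradient descent trains a neural network depends on how unevenly the loss is curved. For squared loss, a standard measure of curvature is the Fisher information matrix, which coincides with the Gauss-Newton matrix. It is usually too large to diagonalize, so models in which its spectrum can be computed are valuable.

Pennington and Worah [1] found the limiting spectrum for a network with one hidden layer, equal layer widths, and Gaussian weights and inputs. Their derivation builds on the moment method of [2]. It expands traces of powers of the Fisher over two-colored outer-planar graphs, isolates the leading graphs, counts them with three generating functions, and resums the result. Several of these steps are given only in outline. The answer is a double integral of a simple rational function, which suggests that a more direct explanation exists.

We know of no other proof of their theorem, although related matrices have been studied extensively. The spectrum of the feature Gram matrix of [2] has been obtained by resolvent methods [3], [4]. The Gauss-Newton spectrum of a linear network follows from its Kronecker structure [5], and the output-layer Fisher of a ReLU network has been approximately diagonalized [6]. Closest in spirit is the work of Benigni and Paquette [7] on the tangent kernel of a network with a single output. They separate the low Hermite components of the nonlinearity and, in special cases, diagonalize a covariance tensor using the singular values of the weights. In their setting the output layer does not affect the bulk of the spectrum, whereas here it holds half of the parameters.

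Our proof combines three familiar devices. The first is Wick ordering [8], which makes the correlation of two hidden units a function of the inner product of their weights alone, namely the dual activation of [9]. The second is to obtain curvature matrices by differentiating this correlation, as in [10], one pair of units at a time, as in [11]. The third is El Karoui's linearization of a kernel evaluated at nearly orthogonal vectors [12].

The outcome is a complete proof consisting of one change of basis, one resolvent inequality, and two Hilbert-Schmidt estimates. The only limit theorem it takes from random matrix theory is the Marchenko-Pastur law for a single Gaussian matrix, which [1] already uses for the linear network.

## 2 Preliminaries

### 2.1 Notation and setting

Let $W=W^{(1)}$ and $V=W^{(2)}$ be $n\times n$ matrices with iid $\mathcal N(0,\frac1n)$ entries. Write $w_a$ for the rows of $W$ and $v_a$ for the columns of $V$, all regarded as column vectors. On an independent input $X\sim\mathcal N(0,I_n)$, the network outputs

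$$\hat Y=Vf(WX)=\sum_{a=1}^n v_a\,f(w_a\cdot X).\tag{1}$$

It has $N=2n^2$ parameters. The Jacobian of $\hat Y$ with respect to the parameters $(w_a,v_a)$ of unit $a$ is the $n\times2n$ matrix

$$J_a=\big[\,f'(w_a\cdot X)\,v_aX^T,\ \ f(w_a\cdot X)\,I_n\,\big].\tag{2}$$

We view $J=[J_1,\dots,J_n]$ as a linear map from $\mathbb R^N$ to the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $X$. The Fisher is then $H^{(0)}=\mathbb E_X[J^TJ]=J^*J$.

With $g\sim\mathcal N(0,1)$, the activation enters through the constants

$$\eta=\mathbb Ef(g)^2,\qquad \eta'=\mathbb Ef'(g)^2,\qquad \zeta=\big(\mathbb Ef'(g)\big)^2,\tag{3}$$

and we abbreviate $\alpha=\eta'-\zeta$ and $\beta=\eta-\zeta$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Hilbert-Schmidt norm.

### 2.2 The Stieltjes transform and its stability

The *empirical spectral distribution* of a real symmetric $d\times d$ matrix $S$ puts mass $1/d$ at each eigenvalue. Its *Stieltjes transform* is

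$$G_S(z)=\frac1d\operatorname{tr}(z-S)^{-1},\qquad z\in\mathbb C\setminus\mathbb R,\tag{4}$$

and satisfies $|G_S(z)|\le1/|\operatorname{Im}z|$. Pointwise convergence of these transforms to the transform of a probability measure implies weak convergence to that measure [13, Appendix B]. We use the following standard bounds.

**Lemma 1.** *For each nonreal $z$ there is a constant $C_z$, independent of $n$, such that*

$$|G_S(z)-G_{S'}(z)|\le\frac{C_z}{n}\|S-S'\|,\qquad |G_{J^*J}(z)-G_{K^*K}(z)|\le\frac{C_z}{n}\|J-K\|\tag{5}$$

*for all symmetric $N\times N$ matrices $S,S'$ and all linear maps $J,K$ from $\mathbb R^N$ to a Hilbert space.*

*Proof.* Let $R=(z-S)^{-1}$ and $R'=(z-S')^{-1}$, which have operator norm at most $1/|\operatorname{Im}z|$. By Cauchy-Schwarz, $|G_S-G_{S'}|\le\|R-R'\|/\sqrt N$. The first bound follows from $R-R'=R(S-S')R'$. For $S=J^*J$ and $S'=K^*K$, this identity becomes

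$$R-R'=(RJ^*)(J-K)R'+R(J-K)^*(KR').$$

The operator norms of $RJ^*$ and $KR'$ are at most $\sup_{s\ge0}s/|z-s^2|<\infty$, which gives the second bound. ∎

### 2.3 Two properties of Gaussian weights

First, the weight vectors are nearly orthonormal. Almost surely, for all large $n$ and all $a,b$,

$$|w_a\cdot w_b-\delta_{ab}|\le\varepsilon,\qquad|v_a\cdot v_b-\delta_{ab}|\le\varepsilon,\qquad\text{where }\varepsilon=n^{-1/3}.\tag{6}$$

Indeed, each of these differences is an average of $n$ iid centered subexponential variables. By Bernstein's inequality it exceeds $\varepsilon$ in absolute value with probability at most $2e^{-cn^{1/3}}$. A union bound and the Borel-Cantelli lemma give eqn. (6).

Second, let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be the squared singular values of $V$ and $W$. The Marchenko-Pastur theorem [14], [13, Chapter 3] states that, almost surely, the empirical distribution of each list converges weakly to the probability measure

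$$d\nu(x)=\frac1{2\pi}\sqrt{\frac{4-x}{x}}\;\mathbf 1_{[0,4]}(x)\,dx.\tag{7}$$

In the proofs we fix a sequence of weights with these two properties, so that only $X$ is random.

### 2.4 A Guiding Example: The Shifted Linear Case

For $f(t)=t$, moving $(W,V)$ in the direction $(A,B)$ changes the output at the rate $(VA+BW)X$. The Fisher $H_{\rm lin}$ of the linear network therefore has quadratic form $\|VA+BW\|^2$. Rescaling it and adding a constant on each layer gives the symmetric matrix $M$ with quadratic form

$$\zeta\|VA+BW\|^2+\alpha\|A\|^2+\beta\|B\|^2.\tag{8}$$

**Proposition 1.** *The matrix $M$ is orthogonally similar to the direct sum of the $n^2$ matrices $T(x_i,y_j)$, where*

$$T(x,y)=\begin{pmatrix}\alpha+\zeta x&\zeta\sqrt{xy}\\ \zeta\sqrt{xy}&\beta+\zeta y\end{pmatrix}.\tag{9}$$

*Consequently, for every nonreal $z$,*

$$G_M(z)\longrightarrow G(z):=\iint G_{T(x,y)}(z)\,d\nu(x)\,d\nu(y).\tag{10}$$

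*Proof.* Take singular value decompositions $V=O_1\operatorname{diag}(\sqrt{x_i})\,O_2$ and $W=O_3\operatorname{diag}(\sqrt{y_j})\,O_4$. The orthogonal change of variables $\tilde A=O_2AO_4^T$, $\tilde B=O_1^TBO_3$ turns eqn. (8) into

$$\sum_{i,j}\Big[\zeta\big(\sqrt{x_i}\,\tilde A_{ij}+\sqrt{y_j}\,\tilde B_{ij}\big)^2+\alpha\tilde A_{ij}^2+\beta\tilde B_{ij}^2\Big].$$

This proves the first claim, so $G_M=n^{-2}\sum_{i,j}G_{T(x_i,y_j)}$. The empirical distribution of the pairs $(x_i,y_j)$ is a product measure and converges weakly to $\nu\otimes\nu$. Since $G_{T(x,y)}(z)$ is bounded and continuous on $[0,\infty)^2$, eqn. (10) follows. ∎

## 3 The limiting spectrum of $H^{(0)}$

### 3.1 Main Result

Let $f$ have a weak derivative $f'$ and satisfy

$$\mathbb Ef(g)=0,\qquad \mathbb E\big[f(\sigma g)^2+f'(\sigma g)^2\big]<\infty\quad\text{for some }\sigma>1.\tag{11}$$

The second condition is necessary for the Fisher to exist; see Remark 1.

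**Theorem 1** (Pennington and Worah [1], in almost sure form)**.** *Almost surely, $H^{(0)}$ is finite for all large $n$ and $G_{H^{(0)}}(z)\to G(z)$ for every nonreal $z$. Thus its empirical spectral distribution converges weakly to the law $\rho$ of a uniformly chosen eigenvalue of $T(x,y)$, with $x,y$ drawn independently from $\nu$. For $\zeta>0$, the Stieltjes transform of $\rho$ is*

$$G(z)=\iint\frac{\lambda_1+\lambda_2-2z}{2\zeta^2\big((\eta-\zeta)(\eta'-\zeta)+\lambda_1(z-\eta+\zeta)+\lambda_2(z-\eta'+\zeta)-z^2\big)}\,d\mu_1(\lambda_1)\,d\mu_2(\lambda_2),\tag{12}$$

*where*

$$d\mu_1=\frac1{2\pi}\sqrt{\frac{\eta'+3\zeta-\lambda_1}{\lambda_1-\eta'+\zeta}}\,\mathbf 1_{[\eta'-\zeta,\,\eta'+3\zeta]}\,d\lambda_1,\qquad d\mu_2=\frac1{2\pi}\sqrt{\frac{\eta+3\zeta-\lambda_2}{\lambda_2-\eta+\zeta}}\,\mathbf 1_{[\eta-\zeta,\,\eta+3\zeta]}\,d\lambda_2.\tag{13}$$

**Remark 1.** The integrability condition in eqn. (11) is implicit in [1]. By eqn. (2),

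$$\operatorname{tr}H^{(0)}=\sum_a\mathbb E\Big[n\,f(|w_a|g)^2+|v_a|^2\,(n-1+g^2)\,f'(|w_a|g)^2\Big].$$

If the condition fails and $n\ge2$, this is infinite as soon as some $|w_a|>1$, an event whose probability tends to one. We do not need the higher Gaussian moments of $f$ assumed in [1].

**Remark 2.** The transform in [1] is averaged over the weights, which presupposes that $H^{(0)}$ is almost surely finite. In that case, bounded convergence gives $\mathbb E\,G_{H^{(0)}}(z)\to G(z)$ as well.

**Remark 3.** When $\zeta=0$, as for the centered absolute value, eqn. (12) must be read as a limit. Eqn. (10) applies directly and gives $\rho=\frac12(\delta_\eta+\delta_{\eta'})$.

The proof is given in full in the Supplemental Material below. In view of Proposition 1, the task is to compare $H^{(0)}=J^*J$ with $M$. We do this through the Jacobian $K$ of a Wick-ordered network. Lemma 2 shows that $K$ is close to $J$, and Lemma 3 shows that $K^*K$ is close to $M$.

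### 3.2 Reading off the spectrum

The six special points of the spectrum listed in [1] are the eigenvalues of $T$ at the corners of $[0,4]^2$. Since the first two moments of $\nu$ are $1$ and $2$, averaging $\frac12\operatorname{tr}T$ and $\frac12\operatorname{tr}T^2$ recovers the moments of $\rho$ used there to measure conditioning,

$$m_1=\tfrac12(\eta+\eta'),\qquad m_2=\tfrac12(\eta^2+\eta'^2+4\zeta^2).\tag{14}$$

The block form also corrects one comment in [1, Section 3.2], where the peaks at $\alpha$ and $\beta$ are described as delta functions. Suppose $f$ is nonlinear and $\zeta>0$. Then $\alpha>\beta$ by eqn. (S3) below, so for every real $\lambda$,

$$\det\big(\lambda-T(x,y)\big)=(\lambda-\alpha)(\lambda-\beta)-\zeta(\lambda-\beta)\,x-\zeta(\lambda-\alpha)\,y\tag{15}$$

is a nonconstant affine function of $(x,y)$. Its zero set is $\nu\otimes\nu$-null, so $\rho$ has no atoms.

## 4 Conclusions

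We derived the limiting Fisher spectrum of a single-hidden-layer network by reducing it to that of a $2\times2$ matrix. The reduction explains the form of the answer. The linear component of the activation couples the two layers through their singular values, and the remaining components only add a constant to each layer. The proof uses nothing about the weights beyond the two properties in Section 2.3, so it also applies, for example, to tied weights $V=W^T$.

# Supplemental Material

## 1 Hermite expansion and Wick ordering

Define polynomials $h_k(t,s)$ by

$$e^{ut-u^2s/2}=\sum_{k\ge0}h_k(t,s)\frac{u^k}{\sqrt{k!}}.\tag{S1}$$

The $h_k(t,1)$ are the Hermite polynomials, normalized to form an orthonormal basis of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian density. For any $w,w'\in\mathbb R^n$,

$$\mathbb E\big[e^{u\,w\cdot X-u^2|w|^2/2}\;e^{u'w'\cdot X-u'^2|w'|^2/2}\big]=e^{uu'\,w\cdot w'}.$$

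Comparing Taylor coefficients in $u$ and $u'$ gives

$$\mathbb E\big[h_k(w\cdot X,|w|^2)\,h_l(w'\cdot X,|w'|^2)\big]=\delta_{kl}\,(w\cdot w')^k.\tag{S2}$$

By eqn. (11), both $f$ and $f'$ lie in $L^2(\gamma)$, and $f=\sum_{k\ge1}f_kh_k(\cdot,1)$ has no constant term. Integration by parts gives $\mathbb E[f'(g)h_{k-1}(g,1)]=\sqrt k\,f_k$. There are no boundary terms, because $f\,h_{k-1}(\cdot,1)\,\gamma$ and its derivative are integrable. Since $\partial_th_k=\sqrt k\,h_{k-1}$, the series for $f$ can therefore be differentiated termwise in $L^2(\gamma)$, and

$$\zeta=f_1^2,\qquad\eta=\sum_{k\ge1}f_k^2,\qquad\eta'=\sum_{k\ge1}kf_k^2.\tag{S3}$$

In particular, the tail $\tau_m=\sum_{k>m}(k+1)f_k^2$ tends to zero as $m\to\infty$.

Fix $m\ge1$ and set

$$P(t,s)=\sum_{k=1}^mf_kh_k(t,s),\qquad\phi_w=P(w\cdot X,|w|^2),\qquad\kappa(r)=\sum_{k=1}^mf_k^2r^k.\tag{S4}$$

We call $\phi_w$ a *Wick-ordered unit*. By eqn. (S2),

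$$\mathbb E[\phi_w\phi_{w'}]=\kappa(w\cdot w')\qquad\text{for all }w,w'\in\mathbb R^n.\tag{S5}$$

Let $K=[K_1,\dots,K_n]$ be the Jacobian of the network $\sum_av_a\phi_{w_a}$. With $\nabla$ denoting the gradient in $w$,

$$K_a=\big[\,v_a(\nabla\phi_{w_a})^T,\ \ \phi_{w_a}I_n\,\big],\qquad\nabla\phi_w=(\partial_tP)\,X+2(\partial_sP)\,w.\tag{S6}$$

## 2 Two comparisons

In both lemmas $m$ is fixed and $n\to\infty$. Implied constants may depend on $f$ and $m$.

**Lemma 2.** *The map $J$ has finite norm for all large $n$, and $\|J-K\|^2/n^2\to\tau_m$.*

*Proof.* Fix a unit $a$, and put $s=|w_a|^2$ and $t=w_a\cdot X\sim\mathcal N(0,s)$. Write $X=(t/s)w_a+X^\perp$. The vector $X^\perp$ is orthogonal to $w_a$, independent of $t$, and has $\mathbb E|X^\perp|^2=n-1$. Subtracting eqn. (S6) from eqn. (2) then gives

$$\mathbb E\|J_a-K_a\|^2=n\,e_0(s)+|v_a|^2\big((n-1)\,e_1(s)+e_2(s)\big),\tag{S7}$$

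where, with expectations over $t\sim\mathcal N(0,s)$,

$$e_0=\mathbb E(f-P)^2,\qquad e_1=\mathbb E(f'-\partial_tP)^2,\qquad e_2=\frac1s\,\mathbb E\big(t(f'-\partial_tP)-2s\,\partial_sP\big)^2.$$

These functions of $s$ do not depend on $n$. For $\frac12\le s\le\frac{1+\sigma^2}2$, each integrand times the $\mathcal N(0,s)$ density is at most a constant multiple of $(1+f(t)^2+f'(t)^2)e^{-t^2/2\sigma^2}$, which is integrable by eqn. (11). By dominated convergence, $e_0,e_1,e_2$ are finite and continuous on this interval.

By eqn. (6), $|w_a|^2$ and $|v_a|^2$ tend to $1$ uniformly in $a$. Summing eqn. (S7) over $a$ gives

$$\frac{\|J-K\|^2}{n^2}\longrightarrow e_0(1)+e_1(1)=\sum_{k>m}f_k^2+\sum_{k>m}kf_k^2=\tau_m.\qquad∎$$

**Lemma 3.** *We have $\limsup_n\|K^*K-M\|/n\le\tau_m$.*

*Proof.* Eqn. (S5) is a polynomial identity in $(w,w')$. Differentiating it gives

$$\mathbb E[\phi_{w'}\nabla\phi_w]=\kappa'\,w',\qquad\mathbb E[\nabla\phi_w(\nabla\phi_{w'})^T]=\kappa'I_n+\kappa''\,w'w^T.$$

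Hence the $(a,b)$ block of $K^*K$ is exactly

$$\mathbb E[K_a^TK_b]=\begin{pmatrix}(v_a\cdot v_b)\,\kappa'I_n&0\\0&\kappa I_n\end{pmatrix}+\begin{pmatrix}(v_a\cdot v_b)\,\kappa''\,w_bw_a^T&\kappa'\,w_bv_a^T\\ \kappa'\,v_bw_a^T&0\end{pmatrix},\tag{S8}$$

with $\kappa,\kappa',\kappa''$ evaluated at $w_a\cdot w_b$.

This expression is linear in $\kappa$. For $\kappa(r)=r$, which corresponds to $\phi_w=w\cdot X$, it gives $H_{\rm lin}$. The blocks of $K^*K-\zeta H_{\rm lin}$ are therefore given by eqn. (S8) with $\kappa$ replaced by

$$\psi(r)=\kappa(r)-\zeta r=\sum_{k=2}^mf_k^2r^k.$$

Let $D$ be the diagonal matrix equal to $\psi'(1)$ on the first-layer parameters and to $\psi(1)$ on the second-layer parameters. We compare $K^*K-\zeta H_{\rm lin}$ with $D$ block by block, using eqn. (6).

- For $a\ne b$, we have $v_a\cdot v_b=O(\varepsilon)$, and at $w_a\cdot w_b$ we have $\psi=O(\varepsilon^2)$, $\psi'=O(\varepsilon)$ and $\psi''=O(1)$. The first matrix in eqn. (S8) is diagonal with entries $O(\varepsilon^2)$. The second consists of three rank-one pieces of norm $O(\varepsilon)$. The block has squared norm $O(n\varepsilon^4+\varepsilon^2)$.

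- For $a=b$, both inner products are $1+O(\varepsilon)$. The first matrix is diagonal, with entries within $O(\varepsilon)$ of those of $D$, and the second has norm $O(1)$. The difference from $D$ has squared norm $O(n\varepsilon^2+1)$.

Summing over blocks, with $\varepsilon=n^{-1/3}$,

$$\|K^*K-\zeta H_{\rm lin}-D\|^2=O(n^3\varepsilon^4+n^2\varepsilon^2+n)=O(n^{5/3})=o(n^2).\tag{S9}$$

Finally, by eqns. (8) and (S3), $M-\zeta H_{\rm lin}-D$ is diagonal. It has $n^2$ entries equal to $\alpha-\psi'(1)=\sum_{k>m}kf_k^2$ and $n^2$ entries equal to $\beta-\psi(1)=\sum_{k>m}f_k^2$. Its norm is thus at most $n\tau_m$, and the triangle inequality completes the proof. ∎

## 3 Proof for the general case

By Lemmas 1, 2 and 3, for every nonreal $z$ and every $m$,

$$\limsup_{n\to\infty}|G_{H^{(0)}}(z)-G_M(z)|\le C_z\big(\sqrt{\tau_m}+\tau_m\big).\tag{S10}$$

The left side does not depend on $m$, so it vanishes. Proposition 1 now gives $G_{H^{(0)}}(z)\to G(z)$. By its definition in eqn. (10), $G$ is the Stieltjes transform of $\rho$, so the empirical spectral distributions converge weakly to $\rho$. This holds for every sequence of weights with the two properties of Section 2.3, and hence almost surely.

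It remains to write $G$ in the form (12) when $\zeta>0$. Let $\lambda_1=\alpha+\zeta x$ and $\lambda_2=\beta+\zeta y$ be the diagonal entries of $T(x,y)$. The square of its off-diagonal entry is $(\lambda_1-\alpha)(\lambda_2-\beta)$, so

$$G_{T(x,y)}(z)=\frac{2z-\lambda_1-\lambda_2}{2\big((z-\lambda_1)(z-\lambda_2)-(\lambda_1-\alpha)(\lambda_2-\beta)\big)}=\frac{\lambda_1+\lambda_2-2z}{2\big(\alpha\beta+\lambda_1(z-\beta)+\lambda_2(z-\alpha)-z^2\big)}.\tag{S11}$$

Under the same substitution, $d\nu(x)=d\mu_1(\lambda_1)/\zeta$ and $d\nu(y)=d\mu_2(\lambda_2)/\zeta$. Inserting these into eqn. (10), with $\alpha=\eta'-\zeta$ and $\beta=\eta-\zeta$, gives eqn. (12) and proves Theorem 1. ∎
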